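# Random Scheduling Replaces Damping in Column-Wise Multiprocessor Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-wise multiprocessor approximate message passing (C-MP-AMP) follows a state evolution when the matrix is i.i.d. Gaussian. On other matrices it may need damping. We ask how much damping is necessary, and whether the order in which the $P$ processors speak can take its place. We consider least squares with arbitrary convex penalties. The threshold and the Onsager coefficients adapt to the iterates, subject to a bound that keeps the total coefficient below one. For equal blocks and fewer unknowns than measurements, this bound holds automatically. When the processors solve their local problems exactly, we prove that (*i*) the undamped algorithm converges for every matrix if the processors speak one at a time in random order, (*ii*) the synchronous algorithm converges for every matrix if and only if the damping factor is below $2/P$, and (*iii*) the undamped round-robin algorithm can diverge with three processors. When $P$ is large and the blocks are normalized, a single inner iteration per turn suffices in (*i*), however correlated the blocks are. The convergence rates involve neither the norm nor the condition number of the full matrix.

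## 1 Introduction

Suppose that a signal $x^\circ\in\mathbb R^N$ is observed through

$$y=\sum_{p=1}^P A_px_p^\circ+w, \tag{1}$$

where $w\in\mathbb R^n$ is noise and the block $A_p\in\mathbb R^{n\times N_p}$ of $A=[A_1|\cdots|A_P]$ is known only to Processor $p$. A standard estimate of $x^\circ$ is a minimizer of

$$F(x)=\tfrac12\|y-Ax\|^2+\sum_{p=1}^Pg_p(x_p), \tag{2}$$

with convex penalties $g_p$. The choice $g_p=\lambda\|\cdot\|_1$ gives the LASSO.

Approximate message passing (AMP) [2] is an iterative method whose error on i.i.d. Gaussian matrices is predicted exactly by state evolution (SE) [3]. Ma, Lu, and Baron [1] adapted it to (1). In their algorithm, C-MP-AMP, each processor runs inner AMP iterations on its own block and then reports to a fusion center. They proved an SE for Gaussian matrices, and reported numerical evidence that damping helps in a setting outside that theory.

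Damping is the usual remedy when AMP diverges. Rangan *et al.* [4] showed that enough damping, in an amount depending on the singular values of $A$, gives convergence for Gaussian priors and local convergence for strictly convex costs. Other guarantees concern a double-loop method [5], or expectation consistent iterations with fixed variances [6]. The latter are related to Peaceman–Rachford splitting [7].

A second remedy is to update the variables sequentially. Caltagirone *et al.* [8] observed that this stabilizes relaxed belief propagation. Manoel *et al.* [9] then proposed Swept AMP and left a proof of its convergence open. Sequential and partial updates have since been analyzed for random matrix ensembles [10, 11]. We know of no earlier proof that the order of the updates makes undamped AMP converge on arbitrary matrices.

The inner loop of C-MP-AMP suggests a sharp form of the question. Once a processor has solved its local problem, the conditioning of its block is irrelevant, and any instability comes from the interaction between processors. *How much damping does this interaction require in the worst case, and how does the answer depend on who speaks when?* We show that (*i*) a random order requires none, (*ii*) the synchronous schedule of [1] requires precisely a factor below $2/P$, and (*iii*) a fixed cyclic order does require damping. We also extend (*i*) to a single inner iteration per turn. This includes coordinate-wise AMP on matrices with unit-norm columns.

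Randomization plays a similar role in optimization. Randomized primal-dual and proximal methods converge on arbitrary data [12, 13, 14]. Cyclic multi-block ADMM can diverge [15], while a randomized variant converges [16]. These methods use parameters designed for their convergence proofs. Here the iteration is dictated by SE, and its parameters are data-dependent and need not converge. Our potential functions remain valid as these parameters change. One of them extends the potential used for coordinate descent in [17].

Section 2 describes the algorithm and states the results. Section 3 derives Theorems 1 and 2 from a descent lemma, which is proved in Section 4. Section 5 gives the counterexamples. The appendix verifies that changing the schedule preserves SE.

## 2 Randomly Scheduled C-MP-AMP and Its Convergence

Throughout, each $g_p$ is closed, proper, and convex, and $F$ has a minimizer $x^\star$. We write $\Delta(x)=F(x)-F(x^\star)$. The transpose of $A$ is $A^*$, and $\|A\|$ is its operator norm.

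### 2.1 Review of C-MP-AMP

The denoiser of Processor $p$ at threshold $\theta$ is

$$\eta_{p,\theta}(u)=\arg\min_x\left\{\tfrac12\|x-u\|^2+\theta g_p(x)\right\}.$$

The processor stores an estimate $x_p\in\operatorname{dom}g_p$, a message $r_p\in\mathbb R^n$, and a scalar $v_p\ge0$. The fusion center forms

$$z=y-\sum_pr_p,\qquad \theta=1+\sum_pv_p. \tag{3}$$

One inner iteration at Processor $p$ computes

$$x_p'=\eta_{p,\theta}(x_p+A_p^*z),\qquad r_p'=A_px_p'-\beta_pz,\qquad v_p'=\beta_p\theta, \tag{4}$$

where the Onsager coefficient is

$$\beta_p=\tfrac1n\operatorname{div}\eta_{p,\theta}(x_p+A_p^*z)\in[0,N_p/n]. \tag{5}$$

At a point of non-differentiability, any value in this interval may be used. To perform further inner iterations, the processor recomputes (3) with its own new values and the old values of the other processors.

This is Algorithm 1 of [1], with the denoisers selected by the usual threshold recursion of AMP [18]. At a fixed point, $z/\theta=y-Ax$ and $x$ minimizes $F$. Moreover, $\sum_p\beta_p=1-1/\theta<1$ there.

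### 2.2 Local Updates and Schedules

We call (4) the *short update*. The *full update* returns a fixed point of the inner loop:

$$x_p'\in\arg\min_{x}\left\{\tfrac12\|z+r_p-A_px\|^2+(\theta-v_p)g_p(x)\right\},\qquad r_p'=A_px_p'-\beta_pz_p,\qquad v_p'=\beta_p\theta_p, \tag{6}$$

where

$$z_p=\frac{z+r_p-A_px_p'}{1-\beta_p},\qquad\theta_p=\frac{\theta-v_p}{1-\beta_p}.$$

Indeed, these definitions give

$$z_p=z+r_p-r_p',\qquad\theta_p=\theta-v_p+v_p',\qquad A_p^*z_p\in\theta_p\,\partial g_p(x_p'), \tag{7}$$

which are the fixed point equations of (3)–(4) with the other processors frozen. The coefficient (5) is now evaluated at $(x_p',z_p,\theta_p)$. For the LASSO it equals $\|x_p'\|_0/n$.

Any convex solver may be used in (6). We assume that the minimum is attained, as it is when the minimizers of $F$ form a bounded set or when $g_p=0$.

> **Algorithm 1 (randomly scheduled C-MP-AMP).**
> **Inputs:** a batch size $m\in\{1,\dots,P\}$ and a damping factor $\omega\in(0,1]$.
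> **For** $t=0,1,2,\dots$:
> 1. The fusion center draws a uniformly random set $I_t$ of $m$ processors, independently of the past, and sends them $(z,\theta)$.
> 2. Each $p\in I_t$ computes $(x_p',r_p',v_p')$ by (4) or (6).
> 3. Each $p\in I_t$ sets $(x_p,r_p,v_p)\leftarrow(1-\omega)(x_p,r_p,v_p)+\omega(x_p',r_p',v_p')$ and returns $(r_p,v_p)$.

The schedule of [1] is $m=P$, and $\omega=1$ means no damping. The *standard start* is $r_p^0=A_px_p^0$ and $v_p^0=0$.

In the analysis, $(x_p',r_p',v_p')$ and $\beta_p$ are defined for every $p$ in every round, although only those with $p\in I_t$ are computed. The theorems allow $\beta_p$ to be any function of the history that obeys the stated bounds. One admissible choice is always (5) *capped* at $b/P$, for a constant $b<1$.

### 2.3 Performance Guarantees

**Theorem 1 (full updates).** *Let $P\ge2$ and $b\in[0,1)$, and suppose that $0\le\beta_p\le b/P$ in every round. Let*

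$$\omega\le\frac{2(P-1)}{P+m(P-2)}\qquad\text{and}\qquad\omega m<2. \tag{8}$$

*Then, for every $A$, $y$, and initial state, $\Delta(x^t)\to0$ almost surely. If the minimizer is unique, then $x^t\to x^\star$ almost surely. From the standard start,*

$$\frac{\omega m}P\sum_{t\ge0}\mathbb E\,\Delta(x^t)\le\frac{\Gamma^2}{1-b}\Big(2\Delta(x^0)+\sum_p\|A_p(x_p^0-x_p^\star)\|^2\Big),\qquad\Gamma=\max\Big\{1,\frac{\omega m}{2-\omega m}\Big\}. \tag{9}$$

For $m=1$, condition (8) permits $\omega=1$. For $m=P$, it reads $\omega<2/P$.

**Theorem 2 (short updates).** *Let $m=\omega=1$, $b\in[0,1)$, $K\ge1$, and $\epsilon=(1-b)/(10K)$. Suppose that*

$$P\ge3/\epsilon^2,\qquad\max_p\|A_p\|^2\le1+\epsilon/2, \tag{10}$$

*and that in every round*

$$0\le\beta_p\le K/P,\qquad\sum_p\beta_p\le b. \tag{11}$$

*Then, for every $y$ and initial state, $x^t$ converges almost surely to a minimizer of $F$. From the standard start,*

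$$\frac1P\sum_{t\ge0}\mathbb E\,\Delta(x^t)\le\frac{\|x^0-x^\star\|^2+3\Delta(x^0)}{\epsilon}. \tag{12}$$

*Suppose in addition that every $g_p$ is $\mu$-strongly convex and that $\mu\theta^t\ge\gamma>0$ for all $t$; one may always take $\gamma=\mu$. Then, for a constant $C$ independent of $t$,*

$$\mathbb E\|x^t-x^\star\|^2\le C\Big(1-\frac\chi P\Big)^t,\qquad\chi=\min\Big\{\frac{1-b}4,\frac\gamma{1+\gamma}\Big\}. \tag{13}$$

By convexity, (9) and (12) give an expected optimality gap of $O(1/T)$ for the averaged iterate after $TP$ rounds. For short updates, $P$ rounds cost on average about as much arithmetic as one AMP iteration.

**Theorem 3 (counterexamples).** *Let $g_p=0$, so that (5) gives $\beta_p=N_p/n$, and use the standard start with $x^0=0$. In each case below, there are a vector $y$ and a matrix with unit-norm columns and $\|A_p\|=1$ for which the stated failure occurs.*

*(a) Let $N=P<n$ and $\omega m\ge2$, with full updates. Then $\Delta(x^t)\ge\Delta(x^0)>0$ for all $t$.*

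*(b) Let the blocks have equal size, let $N<n$, and let the processors speak one at a time in round-robin order without damping. Then $F(x^t)$ is unbounded for full updates if $P\ge3$ and $N/n>P\sin^2(\pi/2P)$, and for short updates if $P\ge10$ and $N/n\ge5/P$.*

*(c) Let $N=P>n\ge2$ and $m=\omega=1$, with short updates. Then $\mathbb EF(x^t)$ is unbounded.*

*Remark 1: The synchronous threshold is exactly $2/P$, and a cyclic order cannot replace a random one.* The first statement combines Theorems 1 and 3(a). For general $m$, the factor $2/(m+1)$ satisfies (8), while $2/m$ fails. With $P=3$, Theorem 3(b) gives divergence as soon as $N/n>3/4$, on instances where the random order converges. Theorem 3(c) shows that the bound $b<1$ behind (12) cannot be relaxed to any constant above one.

*Remark 2: The cap is often unnecessary.* For equal blocks and $N<n$, the exact coefficient (5) satisfies the hypotheses with $b=N/n$ and $K=1$. In particular, undamped and uncapped AMP that updates one random coordinate at a time converges for every matrix with unit-norm columns, once $N\ge300/(1-N/n)^2$.

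For equal blocks and $N\ge n$, take $K=N/n$ and assume (10). Then, almost surely, the uncapped short updates either converge or have $\sum_p\beta_p>b$ infinitely often. To see this, fix $T$, and after time $T$ set all $\beta_p$ to zero whenever their sum exceeds $b$. The modified run converges by Theorem 2. It coincides with the original run if the sum never exceeds $b$ after time $T$. For the LASSO, $\sum_p\beta_p>b$ means that more than $bn$ coordinates are above the threshold.

*Remark 3: The same algorithm follows SE on Gaussian matrices.* This is verified in the appendix. With equal Gaussian blocks, $\|A_p\|$ is asymptotically $1+\sqrt{N/(nP)}$, so (10) holds when $P$ is a large enough constant. The cap is inactive as long as the coefficient predicted by SE stays below it. Since the initial state in Theorem 2 is arbitrary, the cap may also be switched on after any fixed number of rounds.

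*Remark 4: The Onsager term accelerates convergence on arbitrary matrices.* Take $N=n=P$, unit-norm columns, and $g_p(x)=\mu x^2/2$. Let $\theta_*>1$ solve $\mu\theta_*(\theta_*-1)=1$, and start from $v_p=(\theta_*-1)/N$. Under (5), the threshold stays at $\theta_*$, and we may take $1-b=\gamma/(1+\gamma)=1/\theta_*$. For $N\ge300\theta_*^2$, (13) gives $\chi=1/(4\theta_*)$, which is of order $\sqrt\mu$ for small $\mu$. Without the Onsager term the algorithm is coordinate descent. Its mean error along a null vector of $A$ decays at the rate $\mu/(1+\mu)$ per $N$ rounds.

*Remark 5: Scope.* Theorems 1 and 2 do not cover non-convex penalties or intermediate numbers of inner iterations. Nor do they cover Swept AMP as defined in [9], which uses random permutations and refreshes the residual in its Onsager term once per sweep.

## 3 Proofs of Theorems 1 and 2

### 3.1 Proof Notations

Let $\nu=y-Ax^\star$, so that $A_p^*\nu\in\partial g_p(x_p^\star)$. We compare $z$ with the moving target $\theta\nu$. This choice makes the analysis insensitive to changes in $\theta$ and $\beta_p$. Define

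$$\xi_p=x_p-x_p^\star,\qquad W_p=A_px_p-r_p-v_p\nu,\qquad R_p=A_p\xi_p-W_p,\qquad Z=z-\theta\nu.$$

These are affine functions of the state, and (3) gives

$$Z=-\sum_pR_p. \tag{14}$$

Define also

$$D_p(u)=g_p(u)-g_p(x_p^\star)-\langle A_p^*\nu,u-x_p^\star\rangle\ge0,\qquad D=\sum_pD_p(x_p),\qquad S=P\sum_p\|W_p\|^2.$$

Since $A\xi=\sum_pW_p-Z$ and $\|\sum_pW_p\|^2\le S$,

$$\Delta(x)=\tfrac12\|A\xi\|^2+D\le\|Z\|^2+S+D. \tag{15}$$

A prime denotes a quantity evaluated at $(x_p',r_p',v_p')$. For a short update, $W_p'=\beta_pZ$. For a full update, put $Z_p=z_p-\theta_p\nu$. Then (6) and (7) give

$$W_p'=\beta_pZ_p,\qquad Z_p=Z-(R_p'-R_p),\qquad A_p^*Z_p\in\theta_p\,\partial D_p(x_p'),\qquad\theta_p\ge1. \tag{16}$$

A superscript $+$ denotes the value after the current round, and $\mathbb E_t$ averages over $I_t$. There are finitely many histories of each length, so all expectations are finite.

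### 3.2 Exchange Identity

Let $c=1-2/P\ge0$ and

$$\Phi=\sum_p\|R_p\|^2+c\,\Big\|\sum_pR_p\Big\|^2.$$

Replacing a single $R_p$ by $R_p+d_p$ changes $\Phi$ by $2\langle R_p-cZ,d_p\rangle+(1+c)\|d_p\|^2$. The sum of these changes has a simple form.

**Lemma 1.** *For any $d_1,\dots,d_P\in\mathbb R^n$,*

$$\sum_p\Big[2\langle R_p-cZ,d_p\rangle+(1+c)\|d_p\|^2\Big]=-2\sum_p\Big[\langle R_p+d_p,Z-d_p\rangle+\tfrac1P\|Z-d_p\|^2\Big].$$

*Proof.* Let $d=\sum_pd_p$. By (14),

$$\sum_p\langle R_p+d_p,Z-d_p\rangle=-\|Z\|^2-\sum_p\langle R_p,d_p\rangle+\langle Z,d\rangle-\sum_p\|d_p\|^2.$$

Also,

$$\frac1P\sum_p\|Z-d_p\|^2=\|Z\|^2-\frac2P\langle Z,d\rangle+\frac1P\sum_p\|d_p\|^2.$$

Add the two equations and multiply by $-2$. ∎

For $P=2$, this is the identity behind the non-expansiveness of Peaceman–Rachford splitting. Lemma 1 extends it to any $P$, on average over the processor that speaks.

### 3.3 Main Descent Lemma

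**Lemma 2.** *(a) Under the assumptions of Theorem 1, let $D'=\sum_pD_p(x_p')$ and $Q=\frac1P\sum_p\|Z_p\|^2$. With $\alpha=\omega m/P$,*

$$\mathbb E_t\Phi^+\le\Phi-2\alpha\big[D'+(1-b)Q\big].$$

*(b) Under (10) and (11), with short updates and $m=\omega=1$, let $\gamma=0$ or let $\gamma$ be as in (13). Define*

$$H=\|Z\|^2+2\theta D,\qquad\Psi=(1+\gamma)\|\xi\|^2+(1+\epsilon)H+4\epsilon S.$$

*Then*

$$\mathbb E_t\Psi^+\le\Psi-\frac1P\Big[\gamma\|\xi\|^2+\tfrac9{10}(1-b)H+\epsilon S\Big].$$

### 3.4 Proof of Theorem 1

Summing Lemma 2(a) over the rounds gives

$$\alpha\sum_t\mathbb E\big[(D')^t+(1-b)Q^t\big]\le\Phi^0/2. \tag{17}$$

We transfer this bound to the three terms in (15). Each processor is chosen with probability $m/P$, and $P\sum_p\|W_p'\|^2\le Q$ by (16). Hence convexity gives

$$\mathbb E_tD^+\le(1-\alpha)D+\alpha D',\qquad\mathbb E_tS^+\le(1-\alpha)S+\alpha Q.$$

By (14) and (16), $Z^+=(1-\omega m)Z+\omega m\bar Z$, where $\bar Z$ is the average of $Z_p$ over $p\in I_t$. Let $\rho=|1-\omega m|<1$, so that $\omega m=(1-\rho)\Gamma$. Since $\mathbb E_t\|\bar Z\|^2\le Q$, convexity also gives

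$$\mathbb E_t\|Z^+\|^2\le\rho\|Z\|^2+(1-\rho)\Gamma^2Q.$$

Sum these three recursions and use $\alpha/(1-\rho)=\Gamma/P$. By (15), (17), and $\Gamma\ge1$,

$$\begin{aligned}\alpha\sum_t\mathbb E\,\Delta(x^t)&\le D^0+S^0+\frac\Gamma P\|Z^0\|^2+\alpha\sum_t\mathbb E\big[(D')^t+(1+\Gamma^2)Q^t\big]\\&\le D^0+S^0+\frac\Gamma P\|Z^0\|^2+\frac{\Gamma^2}{1-b}\Phi^0.\end{aligned} \tag{18}$$

Thus $\sum_t\Delta(x^t)<\infty$ almost surely. A closed convex function with a unique minimizer has compact sublevel sets, so in that case $x^t\to x^\star$.

At the standard start, $S^0=0$, $R_p^0=A_p\xi_p^0$, and $\|Z^0\|^2+2D^0=2\Delta(x^0)$. Since $c+1/P\le1$, (18) implies (9). ∎

### 3.5 Proof of Theorem 2

Take $\gamma=0$ in Lemma 2(b). Since $\frac9{10}(1-b)\ge\epsilon$,

$$\frac\epsilon P\sum_t\mathbb E[H^t+S^t]\le\Psi^0.$$

By (15) and $\theta\ge1$, we have $\Delta(x)\le H+S$. At the standard start, $\Psi^0=\|\xi^0\|^2+2(1+\epsilon)\Delta(x^0)$. This proves (12).

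For convergence of the iterates, we use the stochastic quasi-Fejér argument of [19]. The nonnegative supermartingale $\Psi^t$ converges almost surely, and $H^t+S^t\to0$. Hence $\|x^t-x^\star\|$ converges. Almost surely, this holds for every point of a countable dense set of minimizers, and therefore for every minimizer. The sequence $x^t$ is bounded, and any limit point $\bar x$ is a minimizer because $F$ is closed and $\Delta(x^t)\to0$. Then $\|x^t-\bar x\|$ converges, and its limit must be zero.

Finally, when $\gamma>0$, the bracket in Lemma 2(b) is at least $\chi\Psi$. This gives (13) with $C=\Psi^0$. ∎

## 4 Proof of Lemma 2

### 4.1 Step 1: Showing that (a) holds

Let $d_p=R_p'-R_p$. The round adds $\omega d_p$ to $R_p$ for each $p\in I_t$, so

$$\Phi^+-\Phi=2\omega\sum_{p\in I_t}\langle R_p-cZ,d_p\rangle+\omega^2\sum_{p\in I_t}\|d_p\|^2+c\,\omega^2\Big\|\sum_{p\in I_t}d_p\Big\|^2.$$

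The last squared norm is at most $m\sum_{p\in I_t}\|d_p\|^2$. The first condition in (8) says that $\omega(1+cm)\le1+c$. Therefore,

$$\mathbb E_t\Phi^+-\Phi\le\alpha\sum_p\Big[2\langle R_p-cZ,d_p\rangle+(1+c)\|d_p\|^2\Big]=-2\alpha\sum_p\Big[\langle R_p',Z_p\rangle+\tfrac1P\|Z_p\|^2\Big],$$

where the equality uses Lemma 1 and (16).

The subgradient relation in (16), together with $D_p(x_p^\star)=0$, gives

$$\langle A_p\xi_p',Z_p\rangle\ge\theta_pD_p(x_p')\ge D_p(x_p').$$

Since $R_p'=A_p\xi_p'-\beta_pZ_p$ and $\beta_p\le b/P$,

$$\langle R_p',Z_p\rangle+\tfrac1P\|Z_p\|^2\ge D_p(x_p')+\tfrac{1-b}P\|Z_p\|^2.$$

Summing over $p$ proves (a).

### 4.2 Step 2: Two inequalities for the short update

Suppose that Processor $p$ is chosen, and let $e=x_p'-x_p$. The optimality condition for the denoiser is $A_p^*Z-e\in\theta\,\partial D_p(x_p')$. The function $\theta D_p$ is $\gamma$-strongly convex, so for every $u$,

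$$\theta D_p(u)\ge\theta D_p(x_p')+\langle A_p^*Z-e,u-x_p'\rangle+\tfrac\gamma2\|u-x_p'\|^2.$$

Define $G=\theta[D_p(x_p')-D_p(x_p)]-\langle Z,A_pe\rangle$. The choice $u=x_p$ gives

$$G\le-\|e\|^2. \tag{19}$$

The choice $u=x_p^\star$, with the identity $2\langle e,\xi_p'\rangle=\|\xi_p'\|^2-\|\xi_p\|^2+\|e\|^2$, gives

$$2G\le2\langle Z,A_p\xi_p\rangle-2\theta D_p(x_p)+\|\xi_p\|^2-(1+\gamma)\|\xi_p'\|^2-\|e\|^2. \tag{20}$$

### 4.3 Step 3: The change in $\Psi$ when Processor $p$ speaks

By (4),

$$Z^+=(1+\beta_p)Z-(A_pe+W_p),\qquad\theta^+=\theta-v_p+\beta_p\theta\le(1+\beta_p)\theta.$$

Since $D^+\ge0$, expanding the square yields

$$H^+-H\le(2\beta_p+\beta_p^2)\|Z\|^2+2\beta_p\theta D+2(1+\beta_p)\big(G-\langle Z,W_p\rangle\big)+\|A_pe+W_p\|^2. \tag{21}$$

Let $\kappa=1+\epsilon$. By (10), (11), and $K\epsilon\le1/10$, we have $\kappa\beta_p\le\epsilon$. Thus $\kappa(1+\beta_p)=1+s$ for some $s\in[\epsilon,2\epsilon]$.

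Multiply (21) by $\kappa$. In the resulting term $2(1+s)G$, bound $2G$ by (20) and $2sG$ by (19). Using $S^+-S=P\beta_p^2\|Z\|^2-P\|W_p\|^2$, we obtain

$$\begin{aligned}\Psi^+-\Psi\le{}&-\gamma\|\xi_p\|^2+2\langle Z,R_p\rangle-2\theta D_p(x_p)+2\kappa\beta_p\theta D\\&+\big(2\kappa\beta_p+\kappa\beta_p^2+4\epsilon P\beta_p^2\big)\|Z\|^2-4\epsilon P\|W_p\|^2+T_1+T_2,\end{aligned} \tag{22}$$

where

$$T_1=4\epsilon\|Z\|\,\|W_p\|,\qquad T_2=\kappa\|A_pe+W_p\|^2-(1+2\epsilon)\|e\|^2.$$

The first term satisfies $T_1\le\frac{2\epsilon}P\|Z\|^2+2\epsilon P\|W_p\|^2$. For the second, Cauchy–Schwarz and (10) give

$$\|A_pe+W_p\|^2\le\Big(\frac{1+\epsilon/2}{1+2\epsilon}+\frac\epsilon3\Big)\Big((1+2\epsilon)\|e\|^2+\frac3\epsilon\|W_p\|^2\Big).$$

The first factor is at most $1/\kappa$, because for $\epsilon\le1/10$,

$$\frac1{1+\epsilon}-\frac{1+\epsilon/2}{1+2\epsilon}=\frac{\epsilon(1-\epsilon)}{2(1+\epsilon)(1+2\epsilon)}\ge\frac\epsilon3.$$

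Hence $T_2\le\frac3\epsilon\|W_p\|^2\le\epsilon P\|W_p\|^2$.

### 4.4 Step 4: Showing that (b) holds

Sum (22) over $p$. By (14), $\sum_p\langle Z,R_p\rangle=-\|Z\|^2$. By (11) and $\kappa\beta_p\le\epsilon$, we have $P\sum_p\beta_p^2\le K$ and $\kappa\sum_p\beta_p^2\le\epsilon$. Therefore,

$$P(\mathbb E_t\Psi^+-\Psi)\le-\gamma\|\xi\|^2-2(1-\kappa b)\theta D-(2-2\kappa b-3\epsilon-4K\epsilon)\|Z\|^2-\epsilon S.$$

The definition of $\epsilon$ gives

$$1-\kappa b\ge\tfrac9{10}(1-b),\qquad 2-2\kappa b-3\epsilon-4K\epsilon\ge2(1-b)-9K\epsilon\ge1-b.$$

This proves (b). ∎

## 5 Proof of Theorem 3

**(a)** Let $y$ and all the columns equal the same unit vector. Every local problem is then solved with zero residual, so $z_p=0$ and $r_p'=A_px_p'=r_p+z$. It follows that $y-Ax^t=z^t=(1-\omega m)^ty$, whereas $\min F=0$.

**(b)** We use equally spaced lines in the plane, a classical slow example for cyclic projections. Let $U$ be the rotation by $\phi=\pi/P$. Put $u_t=U^t(1,0)^*$ and $\Pi_t=u_tu_t^*$, and note that $U^P=-I$. Let $a_p$ be a unit vector orthogonal to $u_p$.

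With $k=N/P$, take $A_p=a_p\otimes I_k$, padded with zero rows. The problem splits into $k$ planar copies, and we place $y$ in one of them. The Onsager coefficient is $\beta=k/n$, so $\beta P<1$. Update number $t\ge1$ is made by Processor $p\equiv t\pmod P$ and produces $z^t$.

It suffices to show that $z^t$ is unbounded. Indeed, $z^t-(y-Ax^t)$ is $\beta$ times a sum of at most $P$ vectors $z^j$ with $j\le t$. Since $\beta P<1$, boundedness of $y-Ax^t$ would imply boundedness of $z^t$.

*Full updates.* Take $y=u_0$. By (6), $(1-\beta)z^t=\Pi_t(z^{t-1}+r_p)$. Here $r_p=0$ if $t\le P$, and $r_p=a_px_p-\beta z^{t-P}$ otherwise. Thus $z^t=s_tu_t$, where $s_0=1$. Since $u_{t-P}=-u_t$,

$$(1-\beta)s_t=s_{t-1}\cos\phi+\beta s_{t-P}\mathbf 1_{\{t>P\}}.$$

All $s_t$ are positive. The hypothesis $\beta>\sin^2(\phi/2)$ says that $\varrho=(\cos\phi+\beta)/(1-\beta)$ exceeds one. For $t>P$, we have $s_t\ge\varrho\min(s_{t-1},s_{t-P})$. By induction, $s_t\ge\varrho^j\min(s_1,\dots,s_P)$ whenever $t>jP$.

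*Short updates.* With $z^0=y$ and $z^j=0$ for $j<0$, (4) gives

$$z^t=\Pi_tz^{t-1}+\beta(z^{t-1}-z^{t-1-P}).$$

In terms of $\zeta^t=U^{-t-1}z^t$, this becomes

$$U\zeta^t=\Pi_0\zeta^{t-1}+\beta(\zeta^{t-1}+\zeta^{t-1-P}).$$

If $z^t$ is bounded, then $\hat\zeta=\sum_{t\ge0}\ell^{-t}\zeta^t$ converges for every $\ell>1$ and satisfies

$$M(\ell)\hat\zeta=\ell y,\qquad M(\ell)=\ell U-\Pi_0-\beta(1+\ell^{-P})I. \tag{23}$$

The hypotheses give $5/P^2\le\beta\le1/10$, and $1-\cos\phi<5/P^2$. Hence

$$\det M(1)=(1-\cos\phi)(1+4\beta)-2\beta(1-2\beta)<\frac7{P^2}-\frac8{P^2}<0.$$

Since $\det M(\ell)\to\infty$ as $\ell\to\infty$, the matrix $M(\ell)$ is singular for some $\ell>1$. Choosing $y$ outside its range contradicts (23).

**(c)** Let $B=N/n>1$. Choose unit columns that are nearly, but not all exactly, parallel, so that $AA^*$ has an eigenvalue $s\in(0,B-1)$. Let $y$ be a corresponding eigenvector.

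Put $f=y-Ax$ and $o=\sum_p(A_px_p-r_p)$, so that $z=f+o$. By (4),

$$\mathbb E_tf^+=f-\tfrac1PAA^*z,\qquad\mathbb E_to^+=o+\tfrac1P(Bz-o).$$

The means of $f^t$ and $o^t$ are therefore multiples of $y$. Their coefficients start at $(1,0)$ and evolve by $I+J/P$, where

$$J=\begin{pmatrix}-s&-s\\B&B-1\end{pmatrix},\qquad\operatorname{tr}J=B-1-s>0,\qquad\det J=s>0.$$

Both eigenvalues of $J$ have positive real part, so both eigenvalues of $I+J/P$ lie outside the unit circle. The pair of means is thus unbounded. By the first row of the recursion, a bounded $\mathbb Ef^t$ would force a bounded $\mathbb Eo^t$. Hence $\mathbb EF(x^t)\ge\frac12\|\mathbb Ef^t\|^2$ is unbounded. ∎

## Appendix: State Evolution for Sequential Schedules

This appendix supports Remark 3. It is a routine application of known SE results and is not used in Theorems 1–3.

Fix $P$, and let $n/N_p\to\delta_p\in(0,\infty)$ and $n/N\to\delta$. Let $A$, $x^\circ$, and $w$ be independent, each with i.i.d. entries. The entries of $A$ are $\mathcal N(0,1/n)$, and those of $x^\circ$ are copies of a sub-Gaussian variable $X$. The entries of $w$ are centered and sub-Gaussian with variance $\sigma_W^2>0$.

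Let all processors apply the same scalar denoiser $\eta_\theta$ entrywise. For each $\theta$, assume that $\eta'$ is jointly continuous at $(\theta,u)$ for almost every $u$. Run undamped short updates with coefficient (5), from the standard start with $x^0=0$, along a fixed sequence $p_0,p_1,\dots$. A random schedule is handled by conditioning on it.

Start from $(\sigma_p^0)^2=\mathbb E[X^2]/\delta_p$ and $\bar v_p^0=0$, and define

$$\tau_t^2=\sigma_W^2+\sum_p(\sigma_p^t)^2,\qquad\bar\theta_t=1+\sum_p\bar v_p^t,\qquad Y_t=X+\tau_t\mathsf Z,$$

where $\mathsf Z$ is standard normal and independent of $X$. At step $t$, only the scalars of $p=p_t$ change:

$$(\sigma_p^{t+1})^2=\delta_p^{-1}\mathbb E\big[(\eta_{\bar\theta_t}(Y_t)-X)^2\big],\qquad\bar\beta_t=\delta_p^{-1}\mathbb E\,\eta'_{\bar\theta_t}(Y_t),\qquad\bar v_p^{t+1}=\bar\beta_t\bar\theta_t.$$

**Lemma A.1.** *Fix $t$, and let $p=p_t$. The coefficient used at step $t$ converges in probability to $\bar\beta_t$. For every pseudo-Lipschitz function $\psi$ of order 2,*

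$$\frac1{N_p}\sum_{i=1}^{N_p}\psi(x_{p,i}^{t+1},x_{p,i}^\circ)\to\mathbb E\,\psi(\eta_{\bar\theta_t}(Y_t),X)\quad\text{in probability}.$$

*Proof.* We use the SE theorem for AMP with memory [20, 21]. It concerns finitely many vectors generated by

$$\mathsf b^j=A\mathsf q^j-\sum_k\lambda_{jk}\mathsf m^k,\qquad\mathsf h^k=A^*\mathsf m^k-\sum_jc_{kj}\mathsf q^j.$$

Each $\mathsf q^j$ is an entrywise Lipschitz function of earlier $\mathsf h$'s, $x^\circ$, and the block label. Each $\mathsf m^k$ is an entrywise Lipschitz function of earlier $\mathsf b$'s and $w$.

Write capital letters for the corresponding scalar variables. The families $(\mathsf B^j)$ and $(\mathsf H^k)$ are centered Gaussian and independent of the signal, label, and noise. Their covariances are $\delta^{-1}\mathbb E[\mathsf Q^j\mathsf Q^{j'}]$ and $\mathbb E[\mathsf M^k\mathsf M^{k'}]$, respectively. The coefficients are $\lambda_{jk}=\delta^{-1}\mathbb E[\partial\mathsf Q^j/\partial\mathsf H^k]$ and $c_{kj}=\mathbb E[\partial\mathsf M^k/\partial\mathsf B^j]$. The theorem states that empirical averages of pseudo-Lipschitz functions of order 2 converge to the expectations under these laws.

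First run (4) with the deterministic parameters $\bar\beta_t$ and $\bar\theta_t$. Let $\mathsf q_p$ be $x_p-x_p^\circ$ padded with zeros, and let $\mathsf b_p=r_p-A_px_p^\circ$. Initially $\mathsf b_p=A\mathsf q_p$. With $\mathsf m=-z$ and $\mathsf h=x^\circ-x-A^*z$, step $t$ reads

$$\mathsf m=\sum_u\mathsf b_u-w,\qquad\mathsf h=A^*\mathsf m-\sum_u\mathsf q_u,$$

$$\mathsf q_p'=\mathbf 1_{\text{block }p}\,\big(\eta_{\bar\theta_t}(x^\circ-\mathsf h)-x^\circ\big),\qquad\mathsf b_p'=A\mathsf q_p'+\bar\beta_t\mathsf m.$$

These are the prescribed coefficients. The $\mathsf q_u$ have disjoint supports, so the $\mathsf B_u$ are independent and $\mathsf H$ has variance $\tau_t^2$. This proves the limit for the run with deterministic parameters.

By induction on $t$, the vectors of the actual run differ from those of this run by $o(\sqrt n)$ in norm, and its scalars differ by $o(1)$, in probability. For the vectors, use $\|A\|=O(1)$, the non-expansiveness of $\eta_\theta$, and the resolvent inequality

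$$|\eta_\theta(u)-\eta_{\theta'}(u)|\le|1-\theta'/\theta|\,|u-\eta_\theta(u)|.$$

For the coefficient (5), use that $\eta'$ is bounded and almost everywhere continuous, and that $Y_t$ has a density. ∎

## References

[1] Y. Ma, Y. M. Lu, and D. Baron, "Multiprocessor approximate message passing with column-wise partitioning," arXiv:1701.02578, 2017.

[2] D. L. Donoho, A. Maleki, and A. Montanari, "Message passing algorithms for compressed sensing," *Proc. Nat. Academy Sci.*, 2009.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[4] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," *IEEE Trans. Inf. Theory*, 2019.

[5] S. Rangan, A. K. Fletcher, P. Schniter, and U. S. Kamilov, "Inference for generalized linear models via alternating directions and Bethe free energy minimization," *IEEE Trans. Inf. Theory*, 2017.

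[6] A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, "Expectation consistent approximate inference: Generalizations and convergence," *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[7] A. Manoel, F. Krzakala, G. Varoquaux, B. Thirion, and L. Zdeborová, "Approximate message-passing for convex optimization with non-separable penalties," arXiv:1809.06304, 2018.

[8] F. Caltagirone, F. Krzakala, and L. Zdeborová, "On convergence of approximate message passing," arXiv:1401.6384, 2014.

[9] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Sparse estimation with the swept approximated message-passing algorithm," arXiv:1406.4311, 2014.

[10] B. Çakmak, Y. M. Lu, and M. Opper, "Analysis of random sequential message passing algorithms for approximate inference," arXiv:2202.08198, 2022.

[11] R. Rossetti, B. Nazer, and G. Reeves, "Linear operator approximate message passing (OpAMP)," arXiv:2405.08225, 2024.

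[12] Y. Zhang and L. Xiao, "Stochastic primal-dual coordinate method for regularized empirical risk minimization," *J. Mach. Learn. Res.*, 2017.

[13] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

[14] A. Defazio, "A simple practical accelerated method for finite sums," *Neural Inf. Process. Syst.*, 2016.

[15] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, 2016.

[16] X. Gao, Y. Xu, and S. Zhang, "Randomized primal-dual proximal block coordinate updates," *J. Oper. Res. Soc. China*, 2019.

[17] Z. Lu and L. Xiao, "On the complexity analysis of randomized block-coordinate descent methods," *Math. Program.*, 2015.

[18] D. L. Donoho, A. Maleki, and A. Montanari, "Message passing algorithms for compressed sensing: I. Motivation and construction," *Proc. IEEE Inf. Theory Workshop*, 2010.

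[19] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 2015.

[20] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inf. Inference*, 2013.

[21] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *Proc. Conf. Learning Theory*, 2020.
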